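\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Cubes and Cross-polytopes Are the Only Convex Polytopes That Are Homothetic Contours of Normal Correlation Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
Zhang, Brown, George and Zhao found that a uniform prior on the correlation turns the elliptic contours of a standardized bivariate normal density into squares. We ask which other shapes can be produced, allowing any dimension and any prior on correlation matrices, singular ones included. We show that if the contours of the mixture density are the dilates of one convex polytope, then that polytope is, up to scale, the cube or a cross-polytope whose vertices are vertices of the cube. All of these occur. Each cross-polytope comes from exactly one prior, which is uniform on a simplex of correlation matrices. In the plane we classify the priors for all symmetric star-shaped bodies: the contours are dilates of one such body only for a point mass and for the uniform prior. Both classifications are unchanged when the normal family is replaced by any elliptical family generated by a spherical density.

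\section{Introduction}
Averaging centered normal distributions over their correlation matrix preserves the marginals but changes the contours. Let $p\ge2$, and let $R$ be a random $p$ by $p$ correlation matrix, that is, a positive semidefinite matrix with unit diagonal. We call the law of $R$ the prior, and we call the law of
\begin{equation}
X=R^{1/2}Z,\qquad Z\sim N(0,I_p)\ \text{independent of }R,
\end{equation}
a \emph{correlation mixture}. Each $X_i$ has the standard normal density $\phi$ and distribution function $\Phi$. For $p=2$ and a uniformly distributed correlation, \citet{zhang2014} proved that $X$ has the density
\begin{equation}\label{eq.square}
\tfrac12\big(1-\Phi(\|x\|_\infty)\big).
\end{equation}
Following \citet{bryson1982}, they also studied the Khintchine mixture obtained by multiplying a uniform point of $[-1,1]^p$ by an independent $\chi_3$ variable. Its density is
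\begin{equation}\label{eq.fp}
f_p(x)=2^{1-p}\int_{\|x\|_\infty}^\infty y^{2-p}\phi(y)\,dy,
\end{equation}
which reduces to \eqref{eq.square} for $p=2$. They asked whether their identity extends to higher dimensions and to other distributions.

In this paper we determine how far it extends when the prior and the shape of the contours are both left free. By a \emph{symmetric star body} we mean a set $K=\{x:\|x\|_K\le1\}$, where $\|\cdot\|_K$ is continuous, even, positively homogeneous, and positive away from the origin. We say that $X$ is \emph{$K$-contoured} if it has a density of the form $h(\|x\|_K)$. No regularity of $h$ beyond measurability is assumed. Distributions with such homothetic contours are studied in \citet{fernandez1995}. Our main result lists, in every dimension, the convex polytopes $K$ for which a $K$-contoured correlation mixture exists. Up to scale there are only finitely many. We also show that in the plane \eqref{eq.square} is the only non-normal example, for any star body.

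The closest earlier work that we know concerns particular identities, or mixtures with no constraint on the variances. \citet{bhadra2016} gave a short proof of the integral formula behind \eqref{eq.square}. The formula that we use to produce cross-polytopes is, after a linear change of variables, a form of the Dirichlet identity of \citet{cambanis1983} for functions of the $\ell_1$ norm. The construction that produces cubes is a direct use of Archimedes' theorem on the sphere. Our contribution is the converse, that there are no other polytopes. Obstructions to positive definite functions of a norm were found by \citet{misiewicz1989} and \citet{koldobsky2009}, among others, and one step of our proof is a Fourier argument in that tradition. Such obstructions alone cannot give the classification. Indeed, $\exp\{-\sum_j|\ip{a_j}{x}|\}$ is proportional to a mixture of centered normal densities for any finite spanning set of vectors $a_j$, so a continuum of polytopes is available once the variances may be random.

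\section{The Polytopal Contours of Correlation Mixtures}
Write $B_1^p=\{z:\|z\|_1\le1\}$ for the cross-polytope. The main result is as follows.

\begin{thm}\label{thm:main}
Let $K\subset\reals^p$, $p\ge2$, be an origin-symmetric convex polytope with nonempty interior. There is a $K$-contoured correlation mixture if and only if a dilate of $K$ is one of the following.
\begin{enumerate}
\item[(i)] The cube $[-1,1]^p$. The density of the mixture is then necessarily $f_p$.
\item[(ii)] A cross-polytope $VB_1^p$, where $V$ is an invertible matrix with entries $\pm1$ and columns $v_1,\ldots,v_p$. The prior is then necessarily uniform on the simplex $\conv\{v_1v_1^T,\ldots,v_pv_p^T\}$, and the density is
\begin{equation}\label{eq.fV}
f_V(x)=\frac{p-1}{|\det V|}\int_r^\infty(y-r)^{p-2}\phi(y)\,dy,\qquad r=\|V^{-1}x\|_1.
\end{equation}
\end{enumerate}
\end{thm}
We give the proof in Appendix A. The prior that we use in case (i) is the law of the Gram matrix of $p$ independent uniform unit vectors in $\reals^3$. It is carried by singular matrices when $p\ge4$, and we make no uniqueness claim about it.

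The square belongs to both cases, and \eqref{eq.fV} equals \eqref{eq.square} for $p=2$. For $p\ge3$ the cases separate. The density $f_p$ is then unbounded at the origin, whereas $f_V$ is always bounded. Thus for $p\ge3$ the $f_V$ are the only bounded correlation mixture densities contoured by a convex polytope, and it is the cross-polytope that retains both the flat prior and the finite peak of \eqref{eq.square}.

For example, let $p=3$ and put the uniform prior on the triangle of correlation matrices with $\rho_{12}+\rho_{13}+\rho_{23}=-1$. This is case (ii), with $-1$ on the diagonal of $V$ and $1$ elsewhere. The contours are octahedra, and the marginal density is
\begin{equation}
\tfrac12\big\{\phi(r)-r\big(1-\Phi(r)\big)\big\},\qquad r=\tfrac12\big(|x_1+x_2|+|x_1+x_3|+|x_2+x_3|\big).
\end{equation}

By contrast, for $p\ge3$ the uniform prior on \emph{all} correlation matrices gives a mixture that is not contoured by any convex polytope. Case (ii) is excluded because the simplex has dimension $p-1<\binom p2$. Case (i) would give $1+2\E\rho_{12}^2=\E X_1^2X_2^2=15/9$, that is, $\E\rho_{12}^2=1/3$. Under the uniform prior, however, $\rho_{12}$ has density proportional to $(1-\rho^2)^{(p-2)/2}$ \citep{joe2006}, so that $\E\rho_{12}^2=1/(p+1)$.

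\section{Other Contours and Other Elliptical Families}
In two dimensions, neither convexity nor straight sides need to be assumed.

\begin{thm}\label{thm:plane}
A bivariate correlation mixture is $K$-contoured for some symmetric star body $K$ if and only if the correlation is either a constant in $(-1,1)$ or uniformly distributed on $[-1,1]$.
\end{thm}
The proof is in Appendix B. The theorem says that the shape of the contours in \eqref{eq.square} need not be specified in advance: among nondegenerate priors, the uniform one is characterized by the fact that its contours are dilates of each other.

In every dimension, strictly convex contours are also easy to classify.

\begin{prop}\label{prop:strict}
If a correlation mixture is $K$-contoured for a strictly convex symmetric body $K$, then $R$ is almost surely constant and $K$ is an ellipsoid.
\end{prop}

Finally, the question about other distributions has the same answer for all elliptical families, with no moment condition.

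\begin{prop}\label{prop:ell}
Let $S$ be a random vector in $\reals^p$ with a spherically symmetric density, independent of $R$, and let $K$ be a symmetric star body. Then $R^{1/2}S$ is $K$-contoured if and only if $R^{1/2}Z$ is.
\end{prop}
Both propositions are proved in Appendix C. By Proposition~\ref{prop:ell}, the lists of shapes and priors in Theorems~\ref{thm:main} and~\ref{thm:plane} apply, for instance, to the multivariate $t$ and Cauchy families. Only the function $h$ changes.

\section{Discussion: Curved Contours in Higher Dimensions?}
We have classified the homothetic contours of correlation mixtures among all symmetric star bodies in the plane, and among convex polytopes and strictly convex bodies in every dimension. We have not classified general bodies for $p\ge3$, and there the list is longer.

To see this, take the density proportional to $e^{-|z'|-|z''|}$ on $\reals\times\reals^{p-1}$. By \eqref{eq.laplace} below, the density proportional to $e^{-|z|}$ on $\reals^k$ is the mixture of $N(0,tI_k)$ over $t\sim\chi^2_{k+1}$. The sum of two independent chi-squared variables is independent of their ratio. Hence our density is that of $D^{1/2}S$, where $S$ is spherical and independent of $D=\diag(\lambda,(1-\lambda)I_{p-1})$, with $\lambda\sim\mathrm{Beta}(1,p/2)$. Let $M$ be an invertible matrix whose rows are $(1,n_i^T)$ for unit vectors $n_i$. Then $MDM^T$ is a correlation matrix. By Proposition~\ref{prop:ell}, its normal mixture is contoured by the image under $M$ of the double cone $\{|z'|+|z''|\le1\}$.

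It would be interesting to know whether ellipsoids, the cube, octahedra and double cones exhaust the convex possibilities for $p=3$. We also do not know whether a non-convex star body can occur when $p\ge3$.

\appendix
\section{Proof of Theorem~\ref{thm:main}}
We use two standard facts about polar coordinates. Let $U$ be uniform on $K$, and call the law of $U/\|U\|_K$ the cone measure. First, $X$ is $K$-contoured if and only if $\|X\|_K$ has a density and $X/\|X\|_K$ is independent of it and follows the cone measure. Second, the law of such an $X$ determines $K$ up to dilation. We write $H_C(\xi)=\max_{x\in C}\ip{\xi}{x}$ for the support function of a compact convex set $C$.

The proof is organized in seven steps:
\begin{enumerate}
\item To construct the mixtures in (i) and (ii).
\item To write any $K$-contoured mixture as $YU$, and to show that the $i$th column of $R$ lies in a face $F_i$ of $K$.
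\item To show that every vertex of $K$ has entries $\pm1$.
\item To show that $K$ is the cube if every $F_i$ has a center of symmetry.
\item To show that $\E Y^{-3}<\infty$ otherwise.
\item To deduce from $\E Y^{-3}<\infty$ that $\|x\|_K=\sum_j|\ip{a_j}{x}|$.
\item To conclude that $K$ is then a cross-polytope, and to identify the prior.
\end{enumerate}

\noindent\textbf{Step 1}. Let $u_1,\ldots,u_p$ be uniform unit vectors in $\reals^3$, let $\zeta\sim N(0,I_3)$, all independent, and put $X_i=\ip{\zeta}{u_i}$. Given the $u_i$, the vector $X$ is normal with correlation matrix $(\ip{u_i}{u_j})$. Given $\zeta$, the variables $X_i/|\zeta|$ are independent and, by Archimedes' theorem, uniform on $[-1,1]$. Since $|\zeta|\sim\chi_3$, the density of $X$ is $f_p$.

For (ii), let $\lambda$ be uniform on $\{\lambda_j\ge0,\ \sum\lambda_j=1\}$. Then $R=V\diag(\lambda)V^T=\sum\lambda_jv_jv_j^T$ has unit diagonal. Put $k_y(t)=(2\pi t)^{-1/2}e^{-y^2/(2t)}$ for $t>0$. The density of $V^{-1}X$ at $z$ is $(p-1)!\,(k_{z_1}*\cdots*k_{z_p})(1)$. The classical transform
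\begin{equation}\label{eq.laplace}
\int_0^\infty e^{-st}k_y(t)\,dt=(2s)^{-1/2}e^{-|y|\sqrt{2s}},\qquad s>0,
\end{equation}
shows that, with $r=\|z\|_1$,
\begin{equation}
(k_{z_1}*\cdots*k_{z_p})(t)=\int_r^\infty\frac{(y-r)^{p-2}}{(p-2)!}\,k_y(t)\,dy.
\end{equation}
Indeed, both sides are continuous in $t>0$ and have Laplace transform $(2s)^{-p/2}e^{-r\sqrt{2s}}$. Setting $t=1$ gives \eqref{eq.fV}.

\medskip
\noindent\textbf{Step 2}. From now on $X=R^{1/2}Z$ is $K$-contoured. In this step $K$ may be any symmetric convex body. We scale it so that $H_K(e_1)=1$.

Let $T$ have density $pt^{p-1}$ on $(0,1)$, and let $Z'$ be spherical with $|Z'|\sim\chi_{p+2}$, with $T,Z',R$ independent. Then $Z$ has the law of $TZ'$. Hence $\|X\|_K$ has the law of $TY$, where $Y=\|R^{1/2}Z'\|_K>0$. The product of $T$ and an independent point with the cone measure is uniform on $K$. Therefore
\begin{equation}\label{eq.YU}
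X\overset{d}{=}YU,\qquad U\text{ uniform on }K\text{ and independent of }Y.
\end{equation}
Since $X_1$ is standard normal,
\begin{equation}\label{eq.mellin}
\E Y^s=\E|Z_1|^s\big/\E|U_1|^s<\infty,\qquad s>0.
\end{equation}
In particular, $K$ determines the law of $Y$, and hence that of $X$.

Write $\sigma_\xi=(\xi^TR\xi)^{1/2}$. Conditioning on $R$ gives $\E|\ip{\xi}{X}|^s=\E\sigma_\xi^s\,\E|X_1|^s$. After cancelling $\E Y^s$, we get
\begin{equation}\label{eq.key}
\E|\ip{\xi}{U}|^s=\E\sigma_\xi^s\;\E|U_1|^s,\qquad \xi\in\reals^p,\ s>0.
\end{equation}
Take $s$th roots and let $s\to\infty$. This shows that the essential supremum of $\sigma_\xi$ is $H_K(\xi)$, and in particular $H_K(e_i)=1$ for all $i$. By continuity in $\xi$ and the Cauchy--Schwarz inequality, almost surely
\begin{equation}\label{eq.CS}
\ip{\xi}{Re_i}\le\sigma_\xi\le H_K(\xi)\qquad\text{for all }\xi\text{ and }i.
\end{equation}
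Thus, almost surely,
\begin{equation}\label{eq.col}
Re_i\in F_i:=K\cap\{x_i=1\}.
\end{equation}

\medskip
\noindent\textbf{Step 3}. Now let $K$ be a polytope, and suppose that a vertex $v$ has $|\ip{v}{e_i}|<1$ for some $i$. The line $\reals v$ meets $K$ in the segment $[-v,v]$, so it misses $F_i$. By separation, the open set
\[
\Omega=\{\xi:\ip{\xi}{x}>0\text{ for all }x\in F_i\}
\]
meets $v^\perp$. By \eqref{eq.CS} and \eqref{eq.col}, on each compact subset of $\Omega$ the variable $\sigma_\xi$ has a positive nonrandom lower bound. Since $R$ is bounded, $\E\sigma_\xi$ is infinitely differentiable on $\Omega$. By \eqref{eq.key}, so is $I(\xi)=\int_K|\ip{\xi}{x}|\,dx$. We show that this is impossible.

Triangulate $K$ using only its own vertices. For a simplex $\Delta$ with vertices $w_0,\ldots,w_p$ and for generic $\xi$, the Hermite--Genocchi formula for divided differences gives
\begin{equation}\label{eq.HG}
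\int_\Delta|\ip{\xi}{x}|\,dx=\frac{\vol\Delta}{p+1}\sum_{j=0}^p|\ip{\xi}{w_j}|\,\frac{\ip{\xi}{w_j}^p}{\prod_{k\ne j}\ip{\xi}{w_j-w_k}}.
\end{equation}
Summing, we obtain $I(\xi)=\sum_w|\ip{\xi}{w}|\,q_w(\xi)$, where $w$ runs over one vertex from each antipodal pair and the $q_w$ are rational functions. The function $q_v$ is not identically zero. Indeed, if $\ip{\xi}{\cdot}$ is maximized on $K$ only at $v$, then every fraction in \eqref{eq.HG} with $w_j=\pm v$ is positive.

Multiply this identity by a common denominator of the $q_w$. By continuity the result holds for all $\xi$. Choose $\xi_0\in\Omega\cap v^\perp$ that is not orthogonal to any vertex other than $\pm v$. Near $\xi_0$ all terms but the one belonging to $v$ are smooth. So $|\ip{\xi}{v}|P(\xi)$ is smooth near $\xi_0$ for some nonzero polynomial $P$. Write $P=\ip{\xi}{v}^kP_1$, where $P_1$ does not vanish identically on $v^\perp$. At a nearby point of $v^\perp$ with $P_1\ne0$, we find that $|t|t^k$ is infinitely differentiable at $t=0$, a contradiction.

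Hence all vertices of $K$ lie in $\{-1,1\}^p$, and
\begin{equation}\label{eq.prismatoid}
K=\conv(F_i\cup-F_i),\qquad i=1,\ldots,p.
\end{equation}
Each $F_i$ therefore spans $\reals^p$ and is a facet.

\medskip
\noindent\textbf{Step 4}. Suppose that $F_i$ has a center of symmetry $z$, so that $-F_i=F_i-2z$. Then $2z$ is a difference of two vertices of $K$, and $z\in\{-1,0,1\}^p$. As $z$ is in the relative interior of $F_i$, it lies in no facet $\pm F_j$ with $j\ne i$. Hence $z=e_i$, and the vertex set is invariant under a change of sign of the $i$th coordinate. If this holds for every $i$, then $K=[-1,1]^p$. By Steps 1 and 2, the density is then $f_p$.

\medskip
\noindent\textbf{Step 5}. Otherwise, after relabeling the coordinates, $F_1=\{1\}\times F$, where $F\subset\reals^n$ is a polytope with no center of symmetry and $n=p-1\ge2$. By \eqref{eq.prismatoid}, the density of $U_1$ on $[-1,1]$ is proportional to
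\begin{equation}
A(t)=\vol_n\Big(\frac{1+t}2F+\frac{1-t}2(-F)\Big)=\sum_{j\ge0}\alpha_jt^{2j}.
\end{equation}
This is an even polynomial, and $A(t)\le A(0)$ by the Brunn--Minkowski inequality.

We claim that $\alpha_1\ne0$. Put $M=\frac12F+\frac12(-F)$, and let $W_j$ be the mixed volume of $j$ copies of $F$ and $n-j$ copies of $M$. For $0\le t\le1$,
\[
A(t)=\vol_n\big(tF+(1-t)M\big)=\sum_j\binom njW_jt^j(1-t)^{n-j}.
\]
If $\alpha_1=0$, then $A'(0)=A''(0)=0$, which gives $W_0=W_1=W_2$. We now use the equality case of Minkowski's quadratic inequality, due to \citet{bol1943}, in the following form:
\begin{quote}
If $F$ and $M$ are $n$-dimensional polytopes with $W_1^2=W_0W_2$, then there are $c\ge0$ and $z\in\reals^n$ such that $H_{F-z}(u)=cH_M(u)$ for every outer facet normal $u$ of $M$.
\end{quote}
For $n\ge3$ this is contained in Theorem 2.2 of \citet{shenfeld2022}. For $n=2$ it is the classical statement that equality in Minkowski's inequality forces homothety. If $u$ is a facet normal of $F$, then $u$ and $-u$ are facet normals of our symmetric $M$, so $H_{F-z}(-u)=H_{F-z}(u)$. Thus $-(F-z)\subset F-z$, and $z$ is a center of $F$. This contradiction proves the claim.

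By \eqref{eq.mellin}, for $s>0$ and a constant $C>0$,
\begin{equation}\label{eq.ratio}
\E Y^s=C\,\frac{2^{s/2}\,\Gamma\big((s+1)/2\big)}{m(s)},\qquad m(s)=\sum_{j\ge0}\frac{\alpha_j}{s+2j+1}.
\end{equation}
For $s>-1$ we have $m(s)=\int_0^1t^sA(t)\,dt>0$. For $-3<s<-1$,
\[
m(s)=\frac{A(0)}{s+1}+\int_0^1t^s\big(A(t)-A(0)\big)\,dt<0.
\]
At $s=-1$ and $s=-3$ the function $m$ has simple poles, because $\alpha_0$ and $\alpha_1$ are nonzero, and these cancel the poles of the gamma function. So the right side of \eqref{eq.ratio} is analytic at every real $s\ge-3$.

By Landau's theorem, a finite abscissa of convergence of the Laplace transform of a positive measure is a singular point of the transform \citep[Chapter II, \S5]{widder1941}. Applied to the law of $\log Y$, this gives $\inf\{s:\E Y^s<\infty\}<-3$. In particular,
\begin{equation}\label{eq.three}
\E Y^{-3}<\infty.
\end{equation}

\medskip
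\noindent\textbf{Step 6}. We combine \eqref{eq.three} with the positivity of the characteristic function $\varphi(\xi)=\E e^{-\sigma_\xi^2/2}$ of $X$. The aim is to show that every two-dimensional face $P_0$ of the polar polytope $K^\circ$ has a center of symmetry. We isolate a term in the decay of $\varphi$ that is odd in one variable and so must vanish.

Let $G_0$ be the face of $K$ dual to $P_0$. It has dimension $p-3$, so its linear span $L$ has dimension $p-2$, and $G_0$ is a facet of $K_0=K\cap L$. (For $p=3$ the facets of $K_0$ are its two endpoints.) For each facet $G$ of $K_0$, put
\[
G^*=\{a\in K^\circ:\ip{a}{x}=1\text{ for all }x\in G\},
\]
and let $P_G$ be the orthogonal projection of $G^*$ on the plane $L^\perp$. Since $G$ spans $L$, the set $P_G$ is a translate of $G^*$. Also $P_{-G}=-P_G$ and $G_0^*=P_0$.

Let $\nu$ be the measure on $\partial K_0$ for which Lebesgue measure on $L$ is $r^{p-3}dr\,d\nu(x)$ in the coordinates $rx$. It is symmetric, and on each facet it is a positive multiple of $(p-3)$-dimensional volume. For $\eta\in L$ and $y\in L^\perp$, define
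\[
g_\eta(y)=\int_{\{x\in L:\ x+y\in K\}}e^{i\ip{\eta}{x}}\,dx.
\]
If $\|y\|_K<1$, the domain of integration is $\{rx:x\in\partial K_0,\ 0\le r\le r_y(x)\}$, where
\[
r_y(x)=\min\Big\{\frac{1-\ip{a}{y}}{\ip{a}{x}}:a\text{ is a vertex of }K^\circ,\ \ip{a}{x}>0\Big\}.
\]
The triangle inequality gives $|r_y(x)-1|\le\|y\|_K$. If $x$ is in the relative interior of $G$, the vertices with $\ip{a}{x}=1$ are exactly those of $G^*$. So for fixed $y$ and all small $\epsilon>0$ we have $r_{\epsilon y}(x)=1-\epsilon H_{P_G}(y)$. Since $g_\eta(y)$ is also uniformly bounded, it follows that
\begin{equation}\label{eq.variation}
|g_\eta(y)-g_\eta(0)|\le C_K|y|,\qquad
\lim_{\epsilon\downarrow0}\frac{g_\eta(\epsilon y)-g_\eta(0)}{\epsilon}=-\sum_GH_{P_G}(y)\int_Ge^{i\ip{\eta}{x}}d\nu(x)
\end{equation}
for all $y$ and $\eta$, with $C_K$ independent of both.

Each $P_G$ is a polygon, a segment or a point. We regard a segment as having two edges and a point as having none. Let $b\ge0$ be a smooth function with compact support in $L^\perp\setminus\{0\}$, whose support avoids the finitely many lines through the origin that are parallel to an edge of some $P_G$. Then $\psi(y)=\int b(\theta)e^{i\ip{\theta}{y}}d\theta$ is a Schwartz function on $L^\perp$ with integral zero. By \eqref{eq.YU},
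\begin{equation}
\begin{split}
0\le\vol(K)\int b(\theta)\,\varphi(\eta+\theta/\epsilon)\,d\theta
&=\E\int\psi(Yy/\epsilon)\,g_{Y\eta}(y)\,dy\\
&=\epsilon^2\,\E\Big[Y^{-2}\int\psi(y)\big\{g_{Y\eta}(\epsilon y/Y)-g_{Y\eta}(0)\big\}dy\Big].
\end{split}
\end{equation}
Divide by $\epsilon^3$ and let $\epsilon\downarrow0$. The integrand is dominated by $C_KY^{-3}|y||\psi(y)|$, which is integrable by \eqref{eq.three}. Hence, for every $\eta\in L$,
\begin{equation}\label{eq.J}
J(\eta):=-\sum_Gc_G\,\E\Big[Y^{-3}\int_Ge^{iY\ip{\eta}{x}}d\nu(x)\Big]\ge0,\qquad c_G=\int\psi(y)H_{P_G}(y)\,dy.
\end{equation}

We next compute $c_G$. Let the edges of $P_G$ have lengths $\ell_j$ and outer unit normals $n_j$. The function $H_{P_G}$ is piecewise linear, and its normal derivative jumps by $\ell_j$ across the ray through $n_j$. Its distributional Laplacian is therefore the sum of the length measures on these rays, with weights $\ell_j$. Moreover, $\psi$ is minus the Laplacian of $\psi_1(y)=\int b(\theta)|\theta|^{-2}e^{i\ip{\theta}{y}}d\theta$. Thus
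\begin{equation}\label{eq.cG}
c_G=-\sum_j\ell_j\int_0^\infty\psi_1(tn_j)\,dt=-i\int\frac{b(\theta)}{|\theta|^2}\sum_j\frac{\ell_j}{\ip{\theta}{n_j}}\,d\theta,
\end{equation}
where the last equality follows by inserting $e^{-\delta t}$ and letting $\delta\downarrow0$.

By \eqref{eq.cG}, $c_{-G}=-c_G$, and so $J(-\eta)=-J(\eta)$. With \eqref{eq.J} this forces $J\equiv0$. Now $-J$ is the Fourier transform of $\sum_Gc_G\omega_G$, where
\[
\omega_G(B)=\E\big[Y^{-3}\,\nu\{x\in G:Yx\in B\}\big].
\]
The measures $\omega_G$ are finite and nonzero, and they are carried by the disjoint cones over the relative interiors of the facets $G$. So every $c_G$ is zero.

Since $b$ was arbitrary, the rational function $\sum_j\ell_j/\ip{\theta}{n_j}$ belonging to $P_{G_0}$ vanishes identically. Its pole along $n_j^\perp$ can be cancelled only by an edge with normal $-n_j$ and length $\ell_j$. Hence $P_0$ has a center of symmetry.

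A polytope whose two-dimensional faces all have centers of symmetry is a Minkowski sum of segments \citep[Section 3.5]{schneider2014}. Applying this to $K^\circ$, we obtain
\begin{equation}\label{eq.zonotope}
\|x\|_K=H_{K^\circ}(x)=\sum_{j=1}^N|\ip{a_j}{x}|
\end{equation}
for nonzero, pairwise nonparallel vectors $a_1,\ldots,a_N$ that span $\reals^p$.

\medskip
\noindent\textbf{Step 7}. For $x,x'\in F_1$ we have $\|x+x'\|_K=\|x\|_K+\|x'\|_K$, so no $\ip{a_j}{\cdot}$ changes sign on $F_1$. Choose the signs of the $a_j$ so that all are nonnegative there.

A nonzero vector $w$ orthogonal to $p-1$ linearly independent $a_j$ is a multiple of a vertex of $K$. Indeed, if $w=w'+w''$ with $\|w\|_K=\|w'\|_K+\|w''\|_K$, then by \eqref{eq.zonotope} both $w'$ and $w''$ are orthogonal to the same $a_j$, and so are parallel to $w$. Since every vertex lies in $F_1\cup-F_1$, the numbers $\ip{a_j}{w}$ are then all nonnegative or all nonpositive.

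Suppose that $N>p$. We may assume that $a_1,\ldots,a_p$ is a basis, with dual basis $w_1,\ldots,w_p$. The preceding observation, applied to $w_k$, gives $\beta_k:=\ip{a_{p+1}}{w_k}\ge0$. As $a_{p+1}$ is parallel to no other $a_k$, at least two of these numbers are positive, say $\beta_1$ and $\beta_2$. The vector $w=\beta_2w_1-\beta_1w_2$ is orthogonal to the independent vectors $a_3,\ldots,a_{p+1}$, and yet $\ip{a_1}{w}>0>\ip{a_2}{w}$. This contradiction shows that $N=p$. So $K=VB_1^p$ for an invertible $V$, whose entries are $\pm1$ by Step 3.

It remains to identify the prior whenever $K$ has this form, including the case $p=2$. The vector $V^{-1}X$ is $B_1^p$-contoured, so its law is invariant under changes of sign of the coordinates. Its inner product with the first row of $V$ is $X_1$. Hence $\ip{\varepsilon}{V^{-1}X}$ is standard normal for every $\varepsilon\in\{-1,1\}^p$. Put $\Sigma=V^{-1}R(V^{-1})^T$. The second and fourth moments give $\E\,\varepsilon^T\Sigma\varepsilon=\E(\varepsilon^T\Sigma\varepsilon)^2=1$, so almost surely $\varepsilon^T\Sigma\varepsilon=1$ for all $\varepsilon$. Thus $\Sigma=\diag(\lambda)$ with $\sum\lambda_j=1$.

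The characteristic function $\E\exp\{-\sum\lambda_j\xi_j^2/2\}$ of $V^{-1}X$ determines the law of $\lambda$. By Step 2, $X$ has the same law as the mixture constructed in Step 1. Therefore $\lambda$ is uniform on the simplex, which completes the proof.

\section{Proof of Theorem~\ref{thm:plane}}
A constant correlation gives ellipses, and the uniform prior gives squares by \eqref{eq.square}. Conversely, let $X$ be $K$-contoured. Since $X$ has a density, $|\rho|<1$ almost surely. Put $\lambda=(1+\rho)/2$, $u=(x_1+x_2)/2$ and $w=(x_1-x_2)/2$. In terms of $a=u^2/2$ and $b=w^2/2$, the density in the coordinates $(u,w)$ is
\begin{equation}
g(a,b)=\E\,\frac{\exp\{-a/\lambda-b/(1-\lambda)\}}{2\pi\sqrt{\lambda(1-\lambda)}}.
\end{equation}
On the open quadrant $a,b>0$ this function is real analytic, with $g_a<0$ and $g_b<0$. The identity $1/\lambda+1/(1-\lambda)=1/\{\lambda(1-\lambda)\}$ gives
\begin{equation}\label{eq.pde}
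g_{ab}+g_a+g_b=0.
\end{equation}

For $u,w>0$ write $\|x\|_K^2=Q(a,b)$, so that $Q$ is continuous, positive and homogeneous of degree one. By hypothesis, $g=h(Q)$ almost everywhere for some $h$. By Fubini's theorem and the continuity of $g$, the function $t\mapsto g(tz)$ is the same for all $z$ with $Q(z)=1$. We take it as $h$. Then $g=h(Q)$ everywhere on the quadrant, $h$ is analytic, and $h'<0$. It follows that $Q$ is analytic, with $Q_a>0$ and $Q_b>0$. Equation \eqref{eq.pde} becomes
\begin{equation}
-\frac{h''(Q)}{h'(Q)}=\frac{Q_{ab}}{Q_aQ_b}+\frac1{Q_a}+\frac1{Q_b}.
\end{equation}
Evaluate this at $tz$ with $Q(z)=1$, and let $t\to\infty$. The left side does not depend on $z$. The first term on the right is homogeneous of degree $-1$, and the other two are homogeneous of degree $0$. So $1/Q_a+1/Q_b$ is a positive constant, which we make equal to $1$ by rescaling $Q$.

Put $\ell=1/Q_a\in(0,1)$, so that $Q_b=1/(1-\ell)$. Euler's identity gives $Q=a/\ell+b/(1-\ell)$. Differentiating it, we get
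\begin{equation}
\Big(\frac{b}{(1-\ell)^2}-\frac{a}{\ell^2}\Big)\nabla\ell=0.
\end{equation}
By analyticity, one of the two factors vanishes on the whole quadrant. Recall also that the density is even in each of $u$ and $w$.

If $\ell$ is constant, the density is a function of $u^2/\ell+w^2/(1-\ell)$, and $\rho$ is constant by Proposition~\ref{prop:strict}. Otherwise $\ell=\sqrt a/(\sqrt a+\sqrt b)$ and $Q=(\sqrt a+\sqrt b)^2$. The density is then a function of $|u|+|w|=\|x\|_\infty$, and $\rho$ is uniform by Theorem~\ref{thm:main}(ii).

\section{Proofs of Propositions~\ref{prop:strict} and~\ref{prop:ell}}
If $K$ is strictly convex, each face $F_i$ in \eqref{eq.col} is a single point. So $R$ is almost surely constant. It is nonsingular because $X$ has a density, and $K$ is an ellipsoid. This proves Proposition~\ref{prop:strict}.

For Proposition~\ref{prop:ell}, put $T=|S|$ and $W=R^{1/2}S/|S|$. These are independent, $T$ has a density, and $W$ is bounded and almost surely nonzero. The law of $W$ does not depend on the choice of $S$. For a bounded measurable function $q$ on $\partial K$ with mean zero under the cone measure, let
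\begin{equation}
\Psi_q(s)=\E\big[\|W\|_K^s\,q(W/\|W\|_K)\big].
\end{equation}
This function is continuous for $\operatorname{Re}s\ge0$ and analytic for $\operatorname{Re}s>0$.

The variable $\|TW\|_K$ has a density. By the polar description in Appendix A and the uniqueness of Fourier transforms, $TW$ is $K$-contoured if and only if
\begin{equation}\label{eq.deconv}
\E[T^{it}]\,\Psi_q(it)=0\qquad\text{for all real }t\text{ and all such }q.
\end{equation}
The first factor is nonzero near $t=0$. So \eqref{eq.deconv} makes $\Psi_q$ vanish on an interval of the imaginary axis, and then everywhere by the reflection principle. Thus \eqref{eq.deconv} is equivalent to $\Psi_q\equiv0$ for all $q$. This condition does not involve $T$, so it holds for $S$ exactly when it holds for $Z$.

\end{document}
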